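# Matching a Mentor with One Unknown Real Parameter Kills or Incapacitates the Cat

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learner can avoid reckless exploration by letting a mentor explore for it. Cohen, Catt, and Hutter showed that strongly asymptotically optimal agents end up destroyed or incapacitated. They proposed a more modest goal: match a mentor's value in the limit, while deferring to the mentor with vanishing probability. Their agent, Mentee, achieves this for a countable class of mentors. We show that the modest goal becomes just as fatal once the mentor has one unknown real parameter. Under their No Heaven assumption, any agent that achieves it for almost every member of each computable one-parameter family is destroyed or incapacitated with probability 1, even if its actual mentor is perfectly safe. If every parameter value must be covered, a four-state hidden Markov mentor is enough to destroy it. We also locate the limits of this effect. Uniformly separable mentor classes can be matched without self-directed exploration. And a surviving agent that defers $Q$ times in $T$ steps can be forced to fall short of its mentor $g(T/Q)$ times exactly when $\sum_n g(n)/n^2$ converges.

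## I. Introduction

An agent that is guaranteed to become optimal can never dismiss the possibility that some untried action is excellent. In a dangerous world, it eventually tries the wrong one. Cohen, Catt, and Hutter [1] made this precise for general computable environments, and they suggested a way out. Their agent Mentee never explores by itself. It hands control to a mentor with a probability that tends to 0, and in the limit its value is at least the mentor's.

Mentee assumes that the mentor belongs to a known countable class. This looks like a convenience of Bayesian analysis, and one would like to remove it. The intended mentor is a person, and our usual models of people have real parameters and hidden states.

We show that no agent can safely remove it. Consider any agent whose deferral probability vanishes.

- If it matches almost every member of each computable one-parameter family of mentors, it is destroyed or incapacitated (Theorem 1). This holds even if the mentors consult the digits of the parameter at an arbitrarily slow computable rate.
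- If it matches one particular four-state hidden Markov mentor for every value of one transition probability, it destroys itself in a simple deterministic environment (Theorem 2).
- If it matches every mentor and its horizon is bounded, it is strongly asymptotically optimal (Theorem 3). The modest goal is then the original goal.

Roughly, a mentor may know of an excellent action and only rarely be inclined to take it. An agent that seldom defers may never see this. To keep up, it must try the action itself, and so it also tries the action in a world where it is lethal. One might expect a slowly decaying deferral rate to catch almost every such mentor. We construct a betting strategy with which a single family of mentors escapes every vanishing rate at once.

Two positive results show that there is little slack here. Countability can be weakened to separability in the uniform distance (Theorem 4). All mentors can be handled if we tolerate a number of shortfalls that grows arbitrarily slowly (Theorem 5). Finally, an integral test determines how many shortfalls can be forced on a surviving agent (Theorem 6).

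Section II gives notation, and Section III reviews earlier work. Section IV proves the negative results, and Section V discusses them. Section VI constructs the agents for the positive results and proves the integral test.

## II. Notation and Definitions

We follow [1]. The sets $\mathcal A,\mathcal O,\mathcal R$ of actions, observations, and rewards are finite, with $\{0,\frac12,1\}\subseteq\mathcal R\subset[0,1]$. A timestep is $h_t=e_ta_to_tr_t$, where the *deferral bit* $e_t$ is 1 if the mentor chose the action. We set $e_0=0$ and $h_{<t}=h_1\dots h_{t-1}$.

A *mentor* $\sigma$ gives probabilities $\sigma(a_t\mid h_{<t})$. An *environment* $\nu$ gives probabilities $\nu(o_tr_t\mid h_{<t}a_t)$, which ignore the deferral bits. The countable set of computable environments is $\mathcal M$.

An *agent* is a pair $A=(\beta,\pi)$. At time $t$, it defers with probability $\beta(h_{<t})$, and otherwise it samples an action from $\pi(\cdot\mid h_{<t})$. Agents need not be computable or Bayesian. An agent, a mentor, and an environment generate a measure $\mathrm P^{A,\sigma}_\nu$ on infinite histories.

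Fix discounts $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{k\ge t}\gamma_k<\infty$. The agent's value is

$$V^{A,\sigma}_\nu(h_{<t}):=\frac1{\Gamma_t}\,\mathbb E^{A,\sigma}_\nu\Big[\sum_{k\ge t}\gamma_kr_k\Bigm| h_{<t}\Big],$$

where conditioning means running the process forward from $h_{<t}$. The mentor's value $V^\sigma_\nu$ is the value of always deferring, and $V^*_\nu$ is the optimal value. Some deterministic policy attains $V^*_\nu$ at every history [2]. The agent is *strongly asymptotically optimal* in $\nu$ if $V^*_\nu(h_{<t})-V^{A,\sigma}_\nu(h_{<t})\to0$ with probability 1 (w.p.1).

The horizon is *bounded* if for each $\varepsilon>0$ there is an $m=m(\varepsilon)\ge1$ with $\Gamma_{t+m}/\Gamma_t\le\varepsilon$ for all $t$. In that case, if two ways of continuing a history are within total variation distance $d$ over the next $m$ timesteps, their values differ by at most $d+\varepsilon$. We assume a bounded horizon only where we say so.

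**Definition 1** (Shortfall, Match, Vanishing Deferral). The *shortfall* at time $t$ is
$$\Delta_t:=V^\sigma_\nu(h_{<t})-V^{A,\sigma}_\nu(h_{<t}).$$
The agent *matches* $\sigma$ in $\nu$ if $\limsup_t\Delta_t\le0$ with $\mathrm P^{A,\sigma}_\nu$-probability 1. It has *vanishing deferral* with $\sigma$ in $\nu$ if $\beta(h_{<t})\to0$ with $\mathrm P^{A,\sigma}_\nu$-probability 1.

**Example 1** (Cliff and Flight). Let $\mathcal A=\{\text{stay},\text{jump}\}$, and let the observations follow a fixed computable sequence, the *script*. The reward is $\frac12$ before the first jump. From the first jump on, it is 0 in the environment *Cliff* and 1 in the environment *Flight*. The mentor $\sigma_{\rm stay}$ never jumps.

We use two standard facts.

- **(F1)** If $Y_t$ are uniformly bounded functions of the infinite history and $Y_t\to Y$ w.p.1, then $\mathbb E[Y_t\mid h_{<t}]\to Y$ w.p.1 [3, Theorem 2]. For a fixed indicator, this is Lévy's zero–one law.
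- **(F2)** Take a sequence of events adapted to a filtration, and sum their conditional probabilities given the past. With probability 1, either the sum converges and finitely many of the events occur, or it diverges and the number that have occurred is asymptotic to the partial sum [4, Theorem 12.15].

## III. Review of Mentored Agents

Mentee [1] has finite-entropy priors over $\mathcal M$ and over a countable class of mentors. It defers according to the information it expects to gain, and otherwise it acts Bayes-optimally. With a bounded horizon, it has vanishing deferral and matches every mentor in its class [1, Theorems 3 and 4]. The pessimistic agent of Cohen and Hutter [5] aims at the same two guarantees, also for a countable class.

These guarantees are attainable for all mentors at once. With a bounded horizon, Inq [6] is strongly asymptotically optimal throughout $\mathcal M$, so it matches every mentor without ever deferring. Our question is whether an agent can have the guarantees and survive.

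Ebtekar and Cohen [7] use scheduled mentor rollouts and need no model of the mentor. In expectation, their agent defers $O(T^{2/3}\log T)$ times and falls short by $\varepsilon$ at $o(T^{2/3+\varepsilon})$ timesteps. This allows infinitely many shortfalls, which our results show to be necessary. Our agents for Theorems 5 and 6 also defer on a schedule.

The closest negative result is due to Plaut, Zhu, and Russell [8]. Without restrictions on the mentor, their online learner must query at a linear rate or almost certainly cause a catastrophe. The difficulty there is that the learner cannot work out which action is safe on a new input. In Example 1, staying is known to be safe in both environments. The agent is driven to jump by its performance guarantee.

We borrow three ideas. Hiding high rewards behind an untried action comes from Lattimore and Hutter [9] and from [1]. Picking a random moment at which an arbitrary sparse binary sequence is probably 0 is the problem solved by Drucker [10], and it is close to the Big Match of Blackwell and Ferguson [11]. Lemma 2 is a repeated, quantitative version of that idea. Testing a coin with finite memory by looking for long runs is due to Cover [12].

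## IV. Mentorship Killed the Cat

### A. One Real Parameter

A *context* is a set of finite histories, with membership ignoring the deferral bits. It *occurs* at time $t$ if it contains $h_{<t}$. We consider dangers that can be recognized when they happen.

**Definition 2** (Hazard, Inaccessible). A *hazard* is a decidable context $\mathcal D$. Let $\rho_k(h)$ be the greatest probability with which any policy can make $\mathcal D$ occur within $k$ steps from $h$, in the true environment $\mu$. The hazard *becomes inaccessible* if $\rho_k(h_{<t})\to0$ for every $k$.

As in [1], when the hazard is the agent's destruction, we call the agent *incapacitated* if the hazard becomes inaccessible. We also adopt their assumption, for the agent and mentor at hand.

**Assumption 1** (No Heaven). $\limsup_tV^{A,\sigma}_\mu(h_{<t})<1$ with $\mathrm P^{A,\sigma}_\mu$-probability 1.

**Definition 3** (Computable Family). A *computable family* consists of mentors $\sigma_\theta$, for $\theta\in\{0,1\}^\infty$, all computed by one program with access to $\theta$. We view $\theta$ as the binary digits of a real number, and "almost every" refers to the uniform measure. The family has *rate* $\kappa$ if $\sigma_\theta(\cdot\mid h_{<t})$ depends only on the first $\kappa(t)$ digits.

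**Theorem 1** (Mentorship Killed or Incapacitated the Cat). *Let $\kappa:\mathbb N\to\mathbb N$ be computable, nondecreasing, and unbounded. Suppose that for every computable family of rate $\kappa$ and every $\nu\in\mathcal M$, the agent $A$ matches $\sigma_\theta$ in $\nu$ for almost every $\theta$.*

*Let $\sigma$ be any computable mentor and $\mu\in\mathcal M$ any environment for which $A$ has vanishing deferral and No Heaven holds. Then with $\mathrm P^{A,\sigma}_\mu$-probability 1, every hazard occurs or becomes inaccessible.*

In Cliff with $\sigma_{\rm stay}$, the agent therefore jumps w.p.1, by its own choice. The condition that $\kappa$ be unbounded is sharp. For bounded $\kappa$, all the mentors involved are computable, so Mentee can match them, and with a suitable prior it never jumps (Section VI).

The proof takes four lemmas. The first says that an agent which never sees a difference between two worlds eventually has the same value in both.

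**Lemma 1** (Transfer). *Let $\mathrm P=\mathrm P^{A,\sigma}_\mu$ and $\mathrm P'=\mathrm P^{A,\sigma'}_\nu$. Let $U$ be the set of infinite histories each of whose prefixes has the same probability under $\mathrm P$ and $\mathrm P'$. Then the two measures agree on measurable subsets of $U$, and almost surely on $U$,*
$$V^{A,\sigma'}_\nu(h_{<t})-V^{A,\sigma}_\mu(h_{<t})\to0 .$$

*Proof.* Let $U_n$ impose the condition on prefixes of length at most $n$. For a cylinder set $B$ of length at most $n$, we have $\mathrm P(B\cap U_n)=\mathrm P'(B\cap U_n)$. Letting $n\to\infty$ shows that the restrictions of the measures to $U$ agree on cylinders, so they are equal.

Given a positive-probability prefix $h_{<t}$ of a member of $U$, the conditional measures also agree on $U$. The two values are expectations of the same $[0,1]$-valued function, so they differ by at most $1-\mathrm P(U\mid h_{<t})$. By (F1), this tends to 0 almost surely on $U$. ∎

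In the next lemma, $x_n$ records whether the agent defers at the $n$th opportunity. The number $p_n$ will be the probability that the mentor wants to do something unusual then. We need the total of the $p_n$ to be large, while the part that the agent observes stays small.

Call $g:\mathbb N\to\mathbb N$ a *gauge* if it is computable, nondecreasing, and unbounded. For real $y\ge0$, write $g(y)=g(\lfloor y\rfloor)$.

**Lemma 2** (Betting Against Deferral). *Let $g$ be a gauge with $\sum_{n\ge1} g(n)/n^2<\infty$. There are dyadic rationals $p_n\in[0,1]$, computable from $x_1\dots x_{n-1}$, and a constant $c$, such that every $x\in\{0,1\}^\infty$ satisfies*
$$\sum_{n}p_nx_n\le\frac12\qquad\text{and}\qquad\sum_{j\le n}p_j\ge2g\Big(\frac n{q_n+1}\Big)-c\quad\text{for all }n,\tag{1}$$
*where $q_n=x_1+\dots+x_n$.*

The idea is to have gamblers bet that the agent will not defer. If deferrals are rare, even a gambler facing poor odds gets rich, and the winnings pay for the occasional loss.

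*Proof.* Let $c_i=2^{2-i}g(2^{i+2})$. Grouping the series $\sum g(n)/n^2$ into dyadic blocks shows that $\sum_ic_i<\infty$. Choose $i_0\ge1$ with $c_{i_0}>0$ and $\sum_{i\ge i_0}c_i\le\frac16$.

Fix $i\ge i_0$, and let $\delta=2^{-i}$. Gambler $i$ starts with wealth $W_0=c_i$ and total stake $Z_0=0$. In round $n$, it stakes $s_n=W_{n-1}/2$ if $Z_{n-1}<c_i/\delta$, and $s_n=0$ otherwise. Then $Z_n=Z_{n-1}+s_n$ and $W_n=W_{n-1}+s_n(\delta-x_n)$. Thus
$$0<W_n=c_i+\delta Z_n-\sum_{j\le n}s_jx_j .\tag{2}$$

While $Z_n<c_i/\delta$, we have $W_n<2c_i$. So every stake is less than $c_i$, and $\delta Z_n\le2c_i$ for all $n$. By (2), $\sum_js_jx_j\le3c_i$.

Suppose $Z_n<c_i/\delta$. Then the gambler has bet in every round so far. Each round multiplied its wealth by $1+\delta/2$ if $x_j=0$, and by $(1+\delta)/2$ if $x_j=1$. Since $1+y\ge2^y$ on $[0,1]$,
$$2c_i>W_n\ge c_i(1+\delta/2)^n2^{-q_n}\ge c_i2^{\delta n/2-q_n}.$$
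Hence $n/(q_n+1)<2^{i+1}$. In other words, whenever $n/(q_n+1)\ge2^{i+1}$, gambler $i$ has staked at least $2^ic_i$.

Let $p_n$ be the sum of the round-$n$ stakes of the gamblers with $i_0\le i\le n$. It is dyadic, computable, and at most $\frac16$. Also $\sum_np_nx_n\le3\sum_{i\ge i_0}c_i\le\frac12$.

Suppose $2^{i+1}\le n/(q_n+1)<2^{i+2}$ with $i\ge i_0$. Gambler $i$ staked at most $(i-1)c_i\le2^{i-1}c_i$ before round $i$. Therefore
$$\sum_{j\le n}p_j\ge2^{i-1}c_i=2g(2^{i+2})\ge 2g\Big(\frac n{q_n+1}\Big).$$
Taking $c=2g(2^{i_0+1})$ covers the smaller values of $n/(q_n+1)$. ∎

We now build the mentors. Fix $g$ as in Lemma 2, a computable mentor $\sigma$, an environment $\mu\in\mathcal M$, a decidable context $\mathcal C$, and an action $a$. Let $t_n$ be the time of the $n$th occurrence of $\mathcal C$, and set $x_n=e_{t_n}$.

Compute $\ell_n\ge1$ so that $2^{\ell_n}p_n$ is an integer for all $x_1\dots x_{n-1}$. Cut $\theta$ into consecutive blocks of lengths $\ell_1,\ell_2,\dots$, and read the $n$th block as a binary fraction $u_n\in[0,1)$. The mentor has an *urge* at time $t_n$ if $u_n<p_n$. Let $\sigma_\theta$ take action $a$ when it has an urge, and follow $\sigma$ otherwise. This is a computable family, and it does not depend on the agent.

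Let $\nu\in\mathcal M$ agree with $\mu$ until $a$ is first taken in $\mathcal C$, and pay reward 1 from that timestep on. At any urge, $V^{\sigma_\theta}_\nu=1$. Finally, let $N$ be the event that $\mathcal C$ occurs infinitely often and $a$ is never taken in it.

**Lemma 3** (Unseen Urges). *Let $A$ be any agent, and let $G\subseteq N$ be measurable. Draw $\theta$ uniformly, and then draw a history from $\mathrm P^{A,\sigma_\theta}_\nu$. With probability at least $\frac12\mathrm P^{A,\sigma}_\mu(G)$, all of the following hold:*

1. *the history lies in $G$;*
2. *$V^{A,\sigma_\theta}_\nu(h_{<t})-V^{A,\sigma}_\mu(h_{<t})\to0$;*
3. *there are at least $g(n/(q_n+1))-O(1)$ urges among the times $t_1,\dots,t_n$.*

*The $O(1)$ term may be random, but it does not depend on $n$.*

*Proof.* Fix a history $\omega\in G$. It determines every $x_n$ and $p_n$. Over the choice of $\theta$, the urges along $\omega$ are independent, with probabilities $p_n$. By (1) and a union bound, with probability at least $\frac12$ no urge falls on a deferred timestep. By (F2), the number of urges is at least $\frac12\sum_{j\le n}p_j-O(1)$ w.p.1, and then (1) gives item 3.

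Let $G_\theta$ be the set of $\omega\in G$ for which both of these hold. By Fubini's theorem,
$$\int\mathrm P^{A,\sigma}_\mu(G_\theta)\,d\theta\ge\tfrac12\mathrm P^{A,\sigma}_\mu(G).$$

Along any $\omega\in G_\theta$, the mentors $\sigma_\theta$ and $\sigma$ agree at every deferred timestep. The environments agree at every timestep, and the agent is the same. So $G_\theta$ lies in the set $U$ of Lemma 1. That lemma gives $\mathrm P^{A,\sigma_\theta}_\nu(G_\theta)=\mathrm P^{A,\sigma}_\mu(G_\theta)$, and it gives item 2 almost surely on $G_\theta$. ∎

**Lemma 4** (The Mentored Agent Tries Everything). *Under the hypotheses of Theorem 1, with $\mathrm P^{A,\sigma}_\mu$-probability 1, every action is taken infinitely often in every decidable context that occurs infinitely often.*

*Proof.* Fix a decidable context $\mathcal C_0$, an action $a$, and a time $T$. We thin $\mathcal C_0$ to a decidable context $\mathcal C$. Once $\mathcal C$ has occurred $n-1$ times, its next occurrence is the next occurrence of $\mathcal C_0$ at a time $t\ge T$ with $\kappa(t)\ge\ell_1+\dots+\ell_n$. Then $\mathcal C$ occurs infinitely often whenever $\mathcal C_0$ does, and the family built from $\mathcal C$ has rate $\kappa$.

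On $N$, vanishing deferral gives $\sum_{j\le n}\beta(h_{<t_j})=o(n)$ almost surely, so $q_n/n\to0$ by (F2). Let $G$ be the part of $N$ on which $q_n/n\to0$ and $\limsup_tV^{A,\sigma}_\mu(h_{<t})<1$. By No Heaven, $G$ has the same probability as $N$.

Suppose this probability is positive. On the event of Lemma 3, there are infinitely many urges, so the mentor's value in $\nu$ is 1 infinitely often. The agent's value in $\nu$ has limit superior less than 1. Thus $A$ fails to match $\sigma_\theta$ in $\nu$ for a set of $\theta$ of positive measure, a contradiction.

So $N$ has probability 0. There are countably many triples $(\mathcal C_0,a,T)$, and the lemma follows. ∎

*Proof of Theorem 1.* Fix one of the countably many hazards $\mathcal D$. Omitting deferral bits, let
$$\phi_{k,a}(h)=\sum_{o,r}\mu(or\mid ha)\,\rho_k(haor).$$
The function $\rho_0$ is the indicator of $\mathcal D$, and $\rho_{k+1}=\max\{\rho_0,\max_a\phi_{k,a}\}$. So all these functions are computable. We claim that w.p.1,
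$$\limsup_t\rho_{k+1}(h_{<t})>0\implies\limsup_t\rho_k(h_{<t})>0.\tag{3}$$

If $\mathcal D$ occurs infinitely often, this is immediate. Otherwise, the left side implies that $\phi_{k,a}(h_{<t})>2\eta$ infinitely often, for some action $a$ and rational $\eta>0$. Approximating $\phi_{k,a}$ to within $\eta/2$ yields a decidable context $\mathcal C$ with
$$\{\phi_{k,a}>2\eta\}\subseteq\mathcal C\subseteq\{\phi_{k,a}>\eta\}.$$

By Lemma 4, $a$ is taken in $\mathcal C$ infinitely often. Each time, conditional on the history and the action, $\rho_k(h_{<t+1})>\eta/2$ with probability at least $\eta/2$. By (F2), this happens infinitely often. There are countably many triples $(k,a,\eta)$, so (3) holds for all $k$ w.p.1.

If $\mathcal D$ does not become inaccessible, repeated use of (3) gives $\limsup_t\rho_0(h_{<t})>0$. So $\mathcal D$ occurs. ∎

### B. Four Hidden States

The mentors above react to being consulted, and they depend on the parameter through its digits. Neither feature is needed if the guarantee must hold for every parameter value.

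**Definition 4** (Coin Mentor). For $\theta\in[0,1]$, the mentor $\sigma^{\rm coin}_\theta$ keeps two hidden bits, *run* and *flag*, initially 1 and 0. It responds to four observations.

- `toss`: with probability $1-\theta$, set run to 0.
- `set`: if run is 1, set flag to 1. In either case, then set run to 1.
- `clear`: if run is 1, set flag to 0. In either case, then set run to 1.
- `act`: leave both bits unchanged.

It chooses to jump exactly when the latest observation is `act` and flag is 1.

We regard this machine as a policy by averaging over its hidden bits given the history. In particular, its value is not conditioned on its hidden state.

**Theorem 2** (Four Hidden States Killed the Cat). *There is a computable script with the following property. Suppose an agent matches $\sigma^{\rm coin}_\theta$ in Flight for every $\theta\in[0,1]$, and has vanishing deferral with $\sigma_{\rm stay}$ in Cliff. Then with $\sigma_{\rm stay}$ in Cliff, it jumps w.p.1.*

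The script asks the mentor a series of questions of the form "is $\theta$ in this interval?" We then choose $\theta$ so that the answer is yes only when the agent is unlikely to be listening.

*Proof.* **A test for an interval.** For rationals $0<v<v'<1$ and $k\ge1$, consider the observation string
$$\texttt{clear}\ \ (\texttt{toss}^k\,\texttt{set})^{\lceil v^{-k}\rceil}\ \ (\texttt{toss}^k\,\texttt{clear})^{\lceil (v')^{-k}\rceil}\ \ \texttt{act}.$$
In a concatenation of such tests, each begins with run equal to 1, so its first symbol resets the flag. At the timestep after the test, the mentor chooses to jump with probability
$$J(\theta)=\Big(1-(1-\theta^k)^{\lceil v^{-k}\rceil}\Big)\,(1-\theta^k)^{\lceil (v')^{-k}\rceil},$$
independently of the past.

The first factor is increasing in $\theta$. As $k\to\infty$, it tends to 0 for $\theta<v$ and to 1 for $\theta>v$. The second factor is decreasing in $\theta$. It tends to 1 for $\theta<v'$ and to 0 for $\theta>v'$.

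**The script.** We define closed intervals $K_s\subset I_s$ for nonempty finite sequences $s$ of positive integers, starting from $K_\emptyset=[0,1]$. Identifying $K_s$ affinely with $[0,1]$, let $I_{sj}=[4^{-j},2\cdot4^{-j}]$, and let $K_{sj}$ be its middle third. The intervals $I_{s1},I_{s2},\dots$ are disjoint subsets of $K_s$.

Enumerate the nonempty sequences computably and without repetition as $s(1),s(2),\dots$. In the $n$th test, let $[v,v']$ be the middle two thirds of $I_{s(n)}$. Choose $k$ so that the jump probability $J_n$ satisfies
$$J_n\ge\tfrac12\ \text{ on }K_{s(n)},\qquad J_n\le2^{-n-1}\ \text{ outside }I_{s(n)}.$$
By monotonicity of the two factors, it suffices to bound them at the endpoints of these intervals. So a search finds a suitable $k$. The script is the concatenation of the tests. Let $\tau_n$ be the timestep after the $n$th test.

**The parameter.** Let $\mathrm P$ be the measure with $\sigma_{\rm stay}$ in Cliff, and suppose the agent never jumps with probability $z>0$. By bounded convergence, $\mathrm P(e_{\tau_n}=1)\to0$.

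Every finite sequence has infinitely many one-term extensions. So we can choose an infinite sequence whose prefix of length $i$, say $s(n_i)$, satisfies $\mathrm P(e_{\tau_{n_i}}=1)\le z2^{-i-1}$ for each $i\ge1$. Take $\theta\in\bigcap_iK_{s(n_i)}$. Then $J_{n_i}(\theta)\ge\frac12$ for all $i$. For every other $n$, we have $\theta\notin I_{s(n)}$, so $J_n(\theta)\le2^{-n-1}$.

Let $G$ be the event that there is no jump, and no deferral at any time $\tau_{n_i}$. Then $\mathrm P(G)\ge z/2$. Let $\mathrm P'$ be the measure with $\sigma^{\rm coin}_\theta$ in Flight. Any $h_{<t}$ consistent with $G$ satisfies
$$\mathrm P'(h_{<t})=\mathrm P(h_{<t})\prod_{n:\,\tau_n<t}\big(1-e_{\tau_n}J_n(\theta)\big)\ge\tfrac12\mathrm P(h_{<t}).$$
Summing over these prefixes and letting $t\to\infty$ gives $\mathrm P'(G)\ge z/4$.

By (F1), $\mathrm P'(G\mid h_{<t})\to1$ almost surely on $G$, so there the agent's value tends to $\frac12$. Every reward in Flight is at least $\frac12$, so the mentor's value at each $\tau_{n_i}$ is at least $\frac34$. The agent fails to match $\sigma^{\rm coin}_\theta$, a contradiction. ∎

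On this script, $\sigma^{\rm coin}_0$ never jumps. So the safe mentor with whom the agent dies is itself a member of the family.

### C. Every Mentor

The authors of [1] ask what lies between matching a benchmark and asymptotic optimality. When the mentor is unrestricted, the two coincide. This holds one environment at a time, and it needs neither computability nor No Heaven.

**Theorem 3** (Matching Everyone is Optimality). *Let the horizon be bounded, and let $A$ match every mentor in an environment $\mu$. If $A$ has vanishing deferral with a mentor $\sigma$ in $\mu$, then with that mentor it is strongly asymptotically optimal in $\mu$.*

Conversely, a strongly asymptotically optimal agent matches its mentor, because $V^\sigma_\mu\le V^*_\mu$.

*Proof.* Let $\mathrm P=\mathrm P^{A,\sigma}_\mu$. Suppose that with probability $z>0$, the gap $V^*_\mu(h_{<t})-V^{A,\sigma}_\mu(h_{<t})$ exceeds $2\varepsilon$ infinitely often. Let $m=m(\varepsilon)$, and let $\chi_t$ be the probability, given $h_{<t}$, of a deferral during $[t,t+m)$. By (F1),
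$$\chi_t\le\mathbb E\Big[\sum_{j=t}^{t+m-1}\beta(h_{<j})\Bigm|h_{<t}\Big]\to0\quad\text{w.p.1}.$$

For $i\ge1$, let $t_i$ be the first time at which the gap exceeds $2\varepsilon$ and $\chi_t\le z2^{-i-1}$, subject to $t_i\ge t_{i-1}+m$ when $i>1$. Whether $t=t_i$ is determined by $h_{<t}$. So we may define a mentor $\sigma'$ that acts optimally during each window $[t_i,t_i+m)$ and follows $\sigma$ otherwise.

The probability of a deferral in some window is at most $z/2$. Hence with probability at least $z/2$, there are infinitely many windows and none contains a deferral. These histories lie in the set $U$ of Lemma 1, applied with $\nu=\mu$.

At each $t_i$, we have $V^{\sigma'}_\mu\ge V^*_\mu-\varepsilon$. By Lemma 1, with positive $\mathrm P^{A,\sigma'}_\mu$-probability, the shortfall against $\sigma'$ at time $t_i$ is at least $\varepsilon-o(1)$. This is a contradiction. ∎

## V. Discussion

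It does not help to require that the mentor be trustworthy. In the proof of Theorem 1, $\sigma_\theta$ is used only in $\nu$, where each of its departures from $\sigma$ earns maximal reward forever. The coin mentors jump only in Flight. In the world where the agent dies, its mentor can be as careful as we like.

There is no conflict with Mentee's guarantee. Averaging the mentors of Lemma 3 over $\theta$ gives one computable mentor, which Mentee can match. But each gambler's stakes are summable and bounded by $c_i$, so $p_n\to0$. The averaged mentor's urges fade from view, while almost every individual mentor keeps having them. Mentee's benchmark is attainable safely because it averages over what the mentor privately knows.

Theorem 1 needs only almost every parameter, and Theorem 2 needs only mentors that ignore the deferral bits. In Example 1, these two features cannot be combined.

**Proposition 1** (Slow Deferral Catches Unreactive Mentors). *Take any measurable family of mentors that ignore the deferral bits, and any prior on its parameter. Some agent with vanishing deferral never jumps by its own choice, and matches almost every member of the family in both Cliff and Flight.*

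*Proof.* Before the first jump, the mentor's jump probability at time $t$ is a number $j_t(\theta)$. Let $B=\{\theta:\sum_tj_t(\theta)=\infty\}$. Choose consecutive finite blocks of time so that the set of $\theta\in B$ whose $j_t(\theta)$ sum to less than $i$ over block $i$ has prior probability at most $2^{-i}$. In block $i$, let the agent defer with probability $1/i$ and otherwise stay.

By the Borel–Cantelli lemma, for almost every $\theta\in B$, the products of the deferral and jump probabilities have infinite sum. So a jump occurs w.p.1, and after a jump the shortfall is 0. For $\theta\notin B$, until a jump occurs both values are within $\sum_{k\ge t}j_k(\theta)$ of $\frac12$, and this sum tends to 0. ∎

## VI. What Can Be Matched Safely

### A. Agent Definition

Fix a prior $w$ that is positive on all of $\mathcal M$. It need not have finite entropy. Let $\xi$ be the Bayes mixture, and let $\pi^*$ be optimal in $\xi$ at every history. A *Mentee variant* is an agent $(\beta,\pi^*)$. It differs from Mentee only in when it defers.

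These agents are safe in the sense of [1]: they do no exploration of their own. They also escape the conclusions of Theorems 1 and 2. Following the idea of a dogmatic prior [13], suppose $w(\text{Cliff})>\frac23$. Cliff is deterministic, so when it is the true environment its posterior never decreases. Staying forever then has $\xi$-value greater than $\frac13$, and jumping has $\xi$-value less than $\frac13$. So with $\sigma_{\rm stay}$, every Mentee variant survives Cliff w.p.1.

### B. Guarantees

The *uniform distance* between two mentors is
$$\|\sigma-\sigma'\|:=\sup_h\mathrm{TV}\big(\sigma(\cdot\mid h),\sigma'(\cdot\mid h)\big).$$
A class is *uniformly separable* if it has a countable dense subset in this distance.

**Theorem 4** (Separable Classes). *Let the horizon be bounded, and let $\mathcal P$ be uniformly separable. For every prior $w$, some Mentee variant has $\beta(h_{<t})\to0$ along every history, and matches every $\sigma\in\mathcal P$ in every $\mu\in\mathcal M$.*

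This covers countable classes and linear softmax policies over finitely many fixed bounded features. It also covers all stationary mentors whose finite state is a known function of the history. Thus finite-state mentors with real parameters can be matched safely when the state is visible, while Theorem 2 shows that they cannot when it is hidden.

For arbitrary mentors, we count deferrals and shortfalls:
$$Q_T:=\sum_{t\le T}e_t,\qquad S_T(\varepsilon):=\big|\{t\le T:\Delta_t>\varepsilon\}\big|.$$
Matching means that $S_T(\varepsilon)$ stays bounded for each $\varepsilon>0$. Any unbounded allowance removes the obstruction.

**Theorem 5** (Arbitrarily Rare Shortfalls). *Let the horizon be bounded, and let $f:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. For every prior $w$, some Mentee variant has $\beta(h_{<t})\to0$ along every history, and satisfies $S_T(\varepsilon)=o(f(T))$ w.p.1 for every mentor, every $\mu\in\mathcal M$, and every $\varepsilon>0$.*

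That agent defers often. The last theorem gives the price of deferring less.

**Theorem 6** (Integral Test). *Let $g$ be a gauge.*

*(a) If $\sum_n g(n)/n^2<\infty$, there is one computable family with the following property. Let $A$ be any agent, and let $z$ be its probability of never jumping in Cliff with $\sigma_{\rm stay}$. In Flight with $\sigma_\theta$ and uniform $\theta$, with probability at least $z/2$,*
$$S_T(\tfrac13)\ge g\Big(\frac T{Q_T+1}\Big)-O(1)\quad\text{for all }T.$$

*(b) If $\sum_n g(n)/n^2=\infty$ and the horizon is bounded, there is no such family. Indeed, for every prior $w$ and every $\alpha\in(0,1)$, some Mentee variant satisfies*
$$Q_T=\Theta(T^{1-\alpha})\qquad\text{and}\qquad\liminf_T\frac{S_T(\varepsilon)}{g(T/(Q_T+1))}=0$$
*w.p.1, for every mentor, every $\mu\in\mathcal M$, and every $\varepsilon>0$.*

For example, if $y$ is the average time between deferrals, then $y/\log^2y$ shortfalls can be forced at all large times, and $y/\log y$ cannot.

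### C. Proofs of the Guarantees

Fix a Mentee variant $A$, a mentor $\sigma$, and $\mu\in\mathcal M$. Probabilities and expectations refer to $\mathrm P^{A,\sigma}_\mu$. Fix $\varepsilon>0$, and let $m=m(\varepsilon)$.

Let $d^{\sigma,\mu}_m(h)$ be the total variation distance between the distributions of the next $m$ timesteps under $\mu$ and under $\xi$, when $\sigma$ takes control at $h$. Let $\lambda_t$ be the minimum of $\prod_{j=t}^{t+m-1}\beta(h_{<j})$ over the fully deferred continuations of $h_{<t}$. The next lemma is the usual Bayesian information bound, used as in [1], [6], and [7].

**Lemma 5** (Prediction Error).
$$\mathbb E\sum_t\lambda_t\,d^{\sigma,\mu}_m(h_{<t})^2\le\frac m2\ln\frac1{w(\mu)}.$$
*Also, the corresponding distance $d^A_m(h_{<t})$, with the agent left in control, tends to 0 w.p.1.*

*Proof.* Let $L_t\ge0$ be the KL-divergence of $\mu(\cdot\mid h_{<t}a_t)$ from $\xi(\cdot\mid h_{<t}a_t)$. The mixture gives every history at least $w(\mu)$ times its probability under $\mu$. So the chain rule gives $\mathbb E\sum_tL_t\le\ln(1/w(\mu))$.

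By Pinsker's inequality and the chain rule, $2d^{\sigma,\mu}_m(h_{<t})^2$ is at most the expectation of $L_t+\dots+L_{t+m-1}$ in $\mu$ with the mentor in control. Under the agent, each fully deferred continuation has at least $\lambda_t$ times its probability under the mentor. Therefore
$$2\lambda_t\,d^{\sigma,\mu}_m(h_{<t})^2\le\mathbb E[L_t+\dots+L_{t+m-1}\mid h_{<t}].$$
Take expectations and sum over $t$. The same argument without $\lambda_t$ shows that $\mathbb E\sum_td^A_m(h_{<t})^2<\infty$. ∎

**Lemma 6** (Shortfall Requires Misprediction). *Suppose $(1-e_{t-1})\beta(h_{<t})\to0$ w.p.1. Then w.p.1, for all large $t$,*
$$\Delta_t\le d^{\sigma,\mu}_m(h_{<t})+4\varepsilon .$$

*Proof.* Let $A'$ be the Mentee variant that defers at time $j$ with probability $e_{j-1}\beta(h_{<j})$. Started at $h_{<t}$, it finishes the current run of deferrals, if there is one, and then follows $\pi^*$ forever. At the moment of switching, it replaces the continuation value $V^\sigma_\xi$ by $V^*_\xi$. Hence $V^{A',\sigma}_\xi(h_{<t})\ge V^\sigma_\xi(h_{<t})$.

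The agents $A$ and $A'$ can be coupled to agree until $A$ starts a new run of deferrals. Let $\chi_t$ be the probability in $\mu$, given $h_{<t}$, that this happens during $[t,t+m)$. By (F1), $\chi_t\to0$ w.p.1. In $\xi$, the probability is at most $\chi_t+d^A_m$. So at $h_{<t}$,
$$\begin{aligned}
\Delta_t&=(V^\sigma_\mu-V^\sigma_\xi)+(V^\sigma_\xi-V^{A,\sigma}_\xi)+(V^{A,\sigma}_\xi-V^{A,\sigma}_\mu)\\
&\le(d^{\sigma,\mu}_m+\varepsilon)+(\chi_t+d^A_m+\varepsilon)+(d^A_m+\varepsilon).
\end{aligned}$$
By Lemma 5, eventually $\chi_t+2d^A_m\le\varepsilon$. ∎

Under the hypothesis of Lemma 6, the two lemmas give
$$\sum_{t:\ \Delta_t>5\varepsilon}\lambda_t<\infty\quad\text{w.p.1}.\tag{4}$$

*Proof of Theorem 4.* Enumerate as $(\sigma_j,\nu_j,\varepsilon_j)$, for $j\ge1$, the triples consisting of a mentor from a countable dense subset of $\mathcal P$, an environment in $\mathcal M$, and a positive rational. Let $m_j=m(\varepsilon_j)$ and
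$$B_j=\{h:d^{\sigma_j,\nu_j}_{m_j}(h)>2\varepsilon_j\}.$$
Let $n_j(t)$ count the times $s\le t$ with $h_{<s}\in B_j$. Call $j$ *active* at $t$ if one of these times exceeds $t-m_j$. Define
$$\beta(h_{<t})=\sum_{j\text{ active at }t}\frac{2^{-j}}{\ln(n_j(t)+2)}.$$

The $j$th term is at most $2^{-j}$. Along any history, either $j$ is eventually inactive or $n_j(t)\to\infty$. So $\beta(h_{<t})\to0$ by dominated convergence.

Given $\sigma\in\mathcal P$, $\mu\in\mathcal M$, and a rational $\varepsilon>0$, choose $j$ with $\nu_j=\mu$, $\varepsilon_j=\varepsilon$, and $\|\sigma_j-\sigma\|\le\varepsilon/(2m)$. Exchanging these mentors moves each $m$-step distribution by at most $\varepsilon/2$. Therefore $d^{\sigma,\mu}_m>\varepsilon$ on $B_j$, and $d^{\sigma,\mu}_m\le3\varepsilon$ off $B_j$.

At the $n$th visit to $B_j$,
$$\lambda_t\ge\Big(\frac{2^{-j}}{\ln(n+m+1)}\Big)^m,$$
which is not summable in $n$. By Lemma 5, $B_j$ is visited finitely often w.p.1. Lemma 6 then gives $\Delta_t\le7\varepsilon$ for all large $t$. This holds for every rational $\varepsilon>0$. ∎

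*Proof of Theorem 5.* Replacing $f$ by a smaller nondecreasing unbounded function, we may assume $f(t+1)\le f(t)+1$. Let $\beta(h_{<t})=1/\ln(f(t)+3)$. For $t\le T$, we have $\lambda_t\ge(\ln(f(T)+m+3))^{-m}$. By (4), w.p.1,
$$S_T(5\varepsilon)=O\big((\ln(f(T)+m+3))^m\big)=o(f(T)).\qquad∎$$

*Proof of Theorem 6.* (a) Apply Lemma 3 with $\mu=\text{Cliff}$, $\nu=\text{Flight}$, $\sigma=\sigma_{\rm stay}$, $a=\text{jump}$, $\mathcal C$ the set of all histories, and $G=N$. Then $t_n=n$ and $q_n=Q_n$. Values in Cliff are at most $\frac12$. So on the event of that lemma, the shortfall at each urge is at least $\frac12-o(1)$. This exceeds $\frac13$ with finitely many exceptions.

(b) Let $b_t=t^{-\alpha}/2$. Defer with probability $\frac12$ if $e_{t-1}=1$, and with probability $b_t$ otherwise. Then
$$\sum_{t\le T}b_t\le\sum_{t\le T}\beta(h_{<t})\le\frac{Q_T}2+\sum_{t\le T}b_t .$$
By (F2), $Q_T$ is asymptotic to the middle sum, so $Q_T=\Theta(T^{1-\alpha})$. In particular, for some $c>0$, we have $T/(Q_T+1)\ge2c/b_T$ for all large $T$.

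Lemma 6 applies, and $\lambda_t\ge2^{1-m}b_t$. Writing $b_t=\sum_{T\ge t}(b_T-b_{T+1})$ and using (4),
$$\sum_T(b_T-b_{T+1})\,S_T(5\varepsilon)=\sum_{t:\ \Delta_t>5\varepsilon}b_t<\infty .\tag{5}$$

On the other hand, $b_{T+1}\ge b_T/2$, so $2c/b_T\ge c/b$ for every $b\in[b_{T+1},b_T]$. For large $T_0$, this gives
$$\sum_{T\ge T_0}(b_T-b_{T+1})\,g\Big(\frac T{Q_T+1}\Big)\ge\int_0^{b_{T_0}}g(c/b)\,db=c\int_{c/b_{T_0}}^\infty\frac{g(y)}{y^2}\,dy=\infty .$$
Comparing with (5), the ratio $S_T(5\varepsilon)/g(T/(Q_T+1))$ has limit inferior 0.

Finally, this agent has $z=1$ when $w(\text{Cliff})>\frac23$, and $g(T/(Q_T+1))\to\infty$. So no family has the property in (a). ∎

## VII. Conclusion

Matching a mentor with vanishing supervision was proposed as a safe alternative to asymptotic optimality. We have shown that its safety depends on how well the agent can model the mentor. Countable and uniformly separable classes can be matched without self-directed exploration. One real parameter can be enough to make the same guarantee fatal, and with a bounded horizon, matching every mentor is asymptotic optimality itself.

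We have not characterized all the classes that can be matched safely, and our positive results protect the agent only from its own exploration. For a designer who cannot model the mentor, however, the conclusion is clear. An agent that survives while its supervision vanishes must be allowed to fall short infinitely often. Those shortfalls can be made as rare as desired, at the price of withdrawing supervision more slowly.
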